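# The Vulnerability of Linear Gaussian Systems to Stealthy Attackers without an Exact Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Gaussian control loop under additive sensor and actuator attacks over an infinite horizon. It is known that an attacker with the exact model can destabilize the loop, with a bounded change in the detection residue, if and only if the attack channel has a zero with $|\lambda|\ge1$. We remove the exact model. The attacker reads all past data of the loop and may probe, learn and randomize freely. If its knowledge of the unstable zeros is described by a density, however concentrated, the condition becomes $|\lambda|=1$. We then consider families with no zero on the unit circle, whose unstable zeros are simple and vary freely together with their directions. For almost every such plant, we determine the infimal power that a destabilizing attack adds to the whitened residue. This power is positive, is given by a Pick matrix, and is approached by a single adaptive attack on each compact subfamily. For a generic plant with $m$ sensors, $m$ attack channels and one unstable zero $\lambda$, it equals $m(\lambda^2-1)$.

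## I. Introduction

A Cyber-Physical System (CPS) exchanges commands and measurements over a network, where an intruder may alter them. The usual protection is a detector that watches the residue of a state estimator. A designer therefore needs to know whether the plant can be destabilized while this residue looks normal.

For attackers who know the model, the answer is well understood. Undetectable attacks on noiseless systems are tied to zero dynamics [2], [3], and the damage to stochastic systems was bounded in [4], [5]. The work of [6] related unbounded stealthy attacks to nonminimum-phase zeros. Sui, Mo, Marelli, Sun and Fu [1] gave a necessary and sufficient condition for joint sensor and actuator attacks, which amounts to the existence of a zero with $|\lambda|\ge1$. They also observed that the detection threshold is irrelevant, because the attack can be scaled down.

The attack on an unstable zero needs that zero with infinite precision, and several studies have relaxed this requirement. Model uncertainty was treated in a deterministic $\ell_2$ setting in [7], and attacks built from identified models were examined in [8]. The works [9], [10] bound the success of attackers who learn a fully observed plant and then forge all of its measurements. Closest to our question, Park *et al.* [11] showed for continuous-time plants that eavesdropping and a disturbance observer can replace the exact model, keeping the attack stealthy until the state is large. To our knowledge, neither a necessary and sufficient condition nor the optimal level of stealth is known for attackers who may keep learning during the attack.

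In this paper, we solve both problems for linear Gaussian systems, with an attacker who acts on past data. To ride an unstable zero, such an attacker must keep learning new digits of it. These digits can only come through the residue, which the defender also sees. Our contributions are two:

1. For every attack policy, the unstable zeros that it can exploit with a bounded residue change, in plants with no zero on the unit circle, are confined to a set of Hausdorff dimension zero (Lemma 5). Zeros on the unit circle can be exploited knowing only a compact set containing the plant. This gives a necessary and sufficient condition for vulnerability (Theorem 1).
2. For regular families, which include almost all vulnerable plants with as many attack channels as sensors, we find the exact residue power of destabilization. The lower bound holds for all policies and almost every plant, and an explicit adaptive attack approaches it (Theorem 2).

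Several ideas are borrowed. In the scalar case, our costs have the form of the signal-to-noise limits of Braslavsky, Middleton and Freudenberg [12], with excited zeros in the role of unstable poles. The attack refines its estimates in the manner of Schalkwijk–Kailath coding [13], [14]. The lower bounds adapt Le Cam's two-point method and the idea of the almost-everywhere convolution theorem [15].

Section II gives the model, and Section III gives definitions and basic lemmas. Sections IV and V contain the two main results. Examples are in Section VI and conclusions in Section VII. The longer proofs are in the Appendices.

## II. Problem Formulation

A filter is identified with its transfer matrix and its impulse response. It is *stable* if it is proper and rational with all poles in $|z|<1$. We write $\|\cdot\|_1$ for the sum of the norms of the impulse response. Signals are zero before they start, and
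$$\operatorname{pow}(f)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\|f_t\|^2 .$$

### A. System Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+B^au^a_t+w_t,\qquad y_t=Cx_t+\Gamma^ay^a_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The noises are independent, white and zero-mean Gaussian, with covariances $\Sigma_w,\Sigma_v\succ0$. As in [1], $B^a$ has full column rank, and the columns of $\Gamma^a$ are distinct canonical basis vectors. The attack input is $\zeta_t=(u^a_t,y^a_{t+1})\in\mathbb R^r$, $t\ge0$.

The estimator and controller use a fixed nominal model:
$$z_{t+1}=y_{t+1}-\hat C(\hat A\hat x_t+\hat Bu_t),\quad \hat x_{t+1}=\hat A\hat x_t+\hat Bu_t+Kz_{t+1},\quad u_t=L\hat x_t. \tag{2}$$
Here $\hat x_0=0$, and $\hat A+\hat BL$ and $\hat A-K\hat C\hat A$ are stable.

Let $\Theta$ be the open set of plants $\theta=(A,B,C,B^a,\Sigma_w,\Sigma_v)$ for which the loop (1)–(2) is stable. Each has a steady-state Kalman filter, whose gain $K_\theta$ and innovation covariance $\Sigma_\theta$ are smooth in $\theta$. The initial state is zero-mean Gaussian, independent of the noises, with the steady-state error covariance of this filter.

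### B. Attack Model

A prime marks a signal of the attacked loop. The symbol $\triangle$ marks its difference from the healthy loop driven by the same noise.

The attacker knows (2) and sees all past measurements and commands, or equivalently all past residues. A *policy* is any sequence of Borel maps
$$\zeta_t=\pi_t(\omega,z'_1,\dots,z'_t),$$
where $\omega$ is an independent uniform random seed. The attacker's prior knowledge is a probability measure $\mu$ on $\Theta$. The policy may depend on $\mu$, but not on $\theta$. We write $\mathcal F_t=\sigma(\omega,z'_1,\dots,z'_t)$, and $P_\theta$ for the law of $(\omega,z')$.

*Remark 1.* The injection $y^a_{t+1}$ is fixed before $y_{t+1}$ is read. This covers the attacks constructed in [1] and is no restriction on actuator attacks. It excludes overwriting the current sample.

Put $D^a=[CB^a\ \ \Gamma^a]$, $F=(I-K_\theta C)A$, $G=[B^a\ \ 0]-K_\theta D^a$ and
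$$S_\theta(z)=z^{-1}\Sigma_\theta^{-1/2}\big[CA(zI-F)^{-1}G+D^a\big].$$

**Lemma 1.** *There are i.i.d. $\mathcal N(0,I_m)$ vectors $\varepsilon_t$ and a filter $H_\theta$ such that*
$$z'=H_\theta(\varepsilon+d),\qquad \triangle z=H_\theta d,\qquad d=S_\theta\zeta. \tag{3}$$
*The filters $H_\theta,H_\theta^{-1},S_\theta$ have stable realizations that are smooth in $\theta$, and $H_\theta(\infty)=\Sigma_\theta^{1/2}$. If $d$ is bounded, then $\triangle x$ is bounded if and only if $\zeta$ is. The same holds with "of finite power" in place of "bounded".*

*Proof.* Apply the true Kalman filter to $(y',u')$. The change in its error follows the system $(F,G)$ with input $\zeta$. Hence its normalized innovation is $\varepsilon+d$, where $\varepsilon$ is the healthy one.

This filter is a copy of the plant driven by the innovation, in feedback with (2). So the map $H_\theta$ from $\varepsilon+d$ to $z'$ is stable. Conversely, $z'\mapsto(y',u')$ is stable because $\hat A+\hat BL$ is, and $(y',u')\mapsto\varepsilon+d$ is stable because $F$ is.

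The map $\zeta\mapsto\triangle x$ is stable. For the other direction, $\triangle u$ and $\triangle y$ are outputs of stable filters driven by $d$, and
$$B^au^a_t=\triangle x_{t+1}-A\triangle x_t-B\triangle u_t,\qquad \Gamma^ay^a_t=\triangle y_t-C\triangle x_t. \qquad\blacksquare$$

Thus $d$ is the residue change after whitening, and $d_t$ is $\mathcal F_{t-1}$-measurable. Given $\omega$, the likelihood of the data up to time $t$ is
$$p_t=\det(2\pi\Sigma_\theta)^{-t/2}\exp\Big(-\frac12\sum_{s=1}^t\|\varepsilon_s\|^2\Big),\qquad \varepsilon=H_\theta^{-1}z'-S_\theta\zeta. \tag{4}$$

## III. Classifications for Systems and Attacks

**Definition 1.** Following [1], an attack is *stealthy* if $\sup_t\|\triangle z_t\|<\infty$. It is *successful* if it is stealthy and $\sup_t\|\triangle x_t\|=\infty$. The system is *vulnerable under $\mu$* if some policy is successful with positive probability when $\theta$ is drawn from $\mu$.

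**Definition 2.** A number $\lambda$ with $|\lambda|\ge1$ is a *zero* with *direction* $g\ne0$ if $S_\theta(\lambda)g=0$. It is *marginal* if $|\lambda|=1$ and *unstable* if $|\lambda|>1$.

Write $g=(g_u,g_y)$ and $v=(\lambda I-F)^{-1}Gg$. Then $\lambda$ is a zero with direction $g$ exactly when, for some $v\neq0$,
$$(\lambda I-A)v=B^ag_u,\qquad \lambda Cv+\Gamma^ag_y=0. \tag{5}$$
The criterion of [1, Theorem 2] for a known plant says that a zero exists. For a strictly vulnerable plant in the sense of [1], every $|\lambda|\ge1$ is a zero.

Three lemmas are used in both main results. Their proofs are in Appendix A. The first isolates the diverging part of an attack.

**Lemma 2.** *Suppose $\theta$ has no marginal zero. Then $XS_\theta=z^{-i}\chi(z)I$ for a stable $X$, an integer $i$, and a finite product $\chi(z)=\prod(1-\lambda z^{-1})^{m_\lambda}$ over the unstable zeros. There is a two-sided filter $R$ with exponentially decaying coefficients such that, whenever $d$ grows at most polynomially,*
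$$\zeta=\eta+Rd,\qquad \chi\eta=0,\qquad S_\theta\eta=0\quad\text{on }\mathbb Z. \tag{6}$$
*Hence $\eta_t=\sum_\lambda\eta_\lambda(t)\lambda^t$ with polynomials $\eta_\lambda$. Moreover, $\eta\ne0$ if the attack is successful, or if $\operatorname{pow}(d)<\infty=\operatorname{pow}(\triangle x)$.*

The second lemma compares two explanations of the same data. For another plant $\theta^\circ$, let $d^\circ,\varepsilon^\circ,p^\circ_t$ be computed from the same $(\zeta,z')$ by (3)–(4).

**Lemma 3.** *Suppose $\theta$ has no marginal zero. There is a constant $\ell_\theta$ with the following property. Let $h=\|\theta^\circ-\theta\|\le1/\ell_\theta$, let $\|d_t\|,\|\varepsilon_t\|\le kt$ for all $t\ge1$, and put $D=S_{\theta^\circ}\eta$. Then, for all $t\in\mathbb Z$,*
$$\|d^\circ_t-d_t-D_t\|+\|\varepsilon^\circ_t-\varepsilon_t+D_t\|\le\ell_\theta kh\max(t,1). \tag{7}$$
*If also $\|D_s\|\le k_1$ for $s\le t$, then*
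$$\log\frac{p^\circ_t}{p_t}=\sum_{s=1}^t\Big(D_s^\top\varepsilon_s-\frac12\|D_s\|^2\Big)+O(ht^3), \tag{8}$$
*with a constant depending only on upper bounds for $\ell_\theta,k,k_1$.*

The third lemma says that any fixed accuracy can be reached by weak probing. Define the continuous pseudometric
$$\operatorname{dist}(\theta,\theta^\circ)=\|H_\theta-H_{\theta^\circ}\|_1+\|S_\theta-S_{\theta^\circ}\|_1 .$$

**Lemma 4.** *Let $\mathcal K\subset\Theta$ be compact and $a,\alpha,\beta>0$. Suppose the attack before a given time has a known bound. Then a fixed finite probing input of amplitude at most $a$, started at that time, yields a finitely valued estimate $\hat\theta\in\mathcal K$ with $P_\theta\{\operatorname{dist}(\hat\theta,\theta)>\beta\}\le\alpha$ for all $\theta\in\mathcal K$.*

## IV. The Necessary and Sufficient Condition for Vulnerability

We begin with necessity. No assumption is made on the multiplicities of the zeros or on the structure of the plant.

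**Lemma 5.** *For every policy $\pi$, there is a Borel set $Z_\pi\subset\mathbb C$ of Hausdorff dimension zero with the following property. If $\theta\in\Theta$ has no marginal zero and no zero in $Z_\pi$, then $P_\theta(\text{success})=0$.*

*Proof.* See Appendix B. $\blacksquare$

A marginal zero allows the attack to grow so slowly that weak probing keeps pace with it.

**Lemma 6.** *Let $\mathcal K\subset\Theta$ be a compact set of plants, each having a marginal zero. For any $\alpha,\delta>0$, there is one policy such that, for all $\theta\in\mathcal K$,*
$$P_\theta\big\{\sup_t\|\triangle z_t\|\le\delta,\ \sup_t\|\triangle x_t\|=\infty\big\}\ge1-\alpha .$$

*Proof.* Put $\Xi_\theta=H_\theta S_\theta$, and let $\ell$ bound $\sum_k(1+k)\|\Xi_{\theta,k}\|$ on $\mathcal K$. The policy runs in epochs $i=1,2,\dots$

In epoch $i$, first apply Lemma 4 with amplitude $\delta/(2\ell)$. Choose the accuracy so that $i\|\Xi_\theta-\Xi_{\hat\theta}\|_1\le\delta2^{-i-2}$ with probability at least $1-\alpha2^{-i}$.

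Next take a marginal zero $\lambda$ of $\hat\theta$, with a unit direction $g$ satisfying $\|\operatorname{Re}g\|\ge1/2$. Inject $\operatorname{Re}(\rho_t\lambda^{t-t_i}g)$, where $\rho_t$ rises from $0$ to the value $i$ at time $t_i$ and returns to $0$, with slope at most $\delta2^{-i-2}/\ell$. At every time $t$, the response to this burst has norm at most
$$\rho_t\|\Xi_\theta(\lambda)g\|+\sum_k\|\Xi_{\theta,k}\|\,|\rho_{t-k}-\rho_t|\le\delta2^{-i-1}.$$

So with probability at least $1-\alpha$, the bursts together contribute at most $\delta/2$ to $\|\triangle z_t\|$. The probing contributes at most $\delta/2$. Since $\|\zeta_{t_i}\|\ge i/2$, Lemma 1 shows that $\triangle x$ is unbounded. $\blacksquare$

**Definition 3.** The prior $\mu$ is *diffuse* if, for each Borel set $Z\subset\mathbb C$ of Hausdorff dimension zero, the plants with a zero in $Z$ and no marginal zero form a $\mu$-null set.

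This holds if each unstable zero has a density on the line or in the plane. It also holds for every $\mu$ with a density on $\Theta$. Indeed, by (5), scaling $A$ scales the finitely many zeros, and Fubini's theorem applies.

**Theorem 1.** *If $\mu$ is diffuse, then*
$$\sup_\pi\int P_\theta(\text{success})\,\mu(d\theta)=\mu\{\theta:\theta\text{ has a marginal zero}\}.$$
*The value is unchanged if success also requires $\sup_t\|\triangle z_t\|\le\delta$ for a given $\delta>0$. In particular, the system is vulnerable under $\mu$ if and only if a zero on the unit circle has positive prior probability.*

*Proof.* **Necessity:** By Lemma 5 and Definition 3, each policy fails almost surely on $\mu$-almost every plant without a marginal zero.

**Sufficiency:** The plants with a marginal zero form a closed subset of $\Theta$. Exhaust it by compact sets, and apply Lemma 6 with $\alpha\to0$. $\blacksquare$

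## V. The Exact Residue Power of Destabilization

An attacker may still destabilize a plant through an unstable zero if it accepts an unbounded residue change. We now determine how small the power of that change can be.

Write $S=S_\theta$ and $\dot S=dS/dz$. An unstable zero $\lambda_j$ is *simple* if $\ker S(\lambda_j)=\mathbb Cg_j$ and $\dot S(\lambda_j)g_j\notin\operatorname{im}S(\lambda_j)$. In that case
$$\mathcal U_j=\operatorname{im}S(\lambda_j)+\mathbb C\,\dot S(\lambda_j)g_j$$
has dimension $r$. We normalize one entry of $g_j$ to $1$, using the same entry for conjugate zeros.

**Definition 4.** A smooth submanifold $\mathcal M\subseteq\Theta$ is a *regular family* if:

1. its plants have no marginal zero, and their unstable zeros $\lambda_1,\dots,\lambda_q$, $q\ge1$, are simple;
2. locally, $q$ is constant and the free real components of the pairs $(\lambda_j,g_j)$, with conjugate pairs counted once, are part of a smooth coordinate system of $\mathcal M$.

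Condition 2) says that the attacker knows no exact relation among the zeros and their directions. The next result shows that Lemma 6 and regular families together cover almost every plant that has a zero.

**Proposition 1.** *If $r>m$, every plant has a marginal zero. If $r=m$, the plants with a zero form an open regular family, up to a Lebesgue null set. If $r<m$, almost no plant has a zero.*

*Proof.* The first claim is immediate.

Let $r=m$, and let $C_h$ collect the rows of $C$ for the unattacked sensors. Outside a closed null set, $C_hB^a$ and hence $D^a$ are invertible. With $\Pi=I-B^a(C_hB^a)^{-1}C_h$, we have $F-G(D^a)^{-1}CA=\Pi A$. Therefore
$$\det S(z)=\text{const}\cdot z^{-m}\det(zI-\Pi A)/\det(zI-F).$$
As $A$ varies, $\Pi A$ restricted to $\ker C_h$ ranges over all linear maps of that space. So outside a closed null set its eigenvalues are simple and off the unit circle. The zeros are then simple and smooth in $\theta$, and the vectors $v_j$ in (5) are independent eigenvectors.

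Keeping the $v_j$ fixed, any nearby values of $(\lambda_j,g_j)$ are realized by redefining $Av_j$ and $Cv_j$ through (5). This gives a smooth right inverse of $\theta\mapsto(\lambda_j,g_j)_j$, which proves condition 2).

If $r<m$, apply the same argument to a subset of the unattacked sensors that makes $C_hB^a$ square. It leaves finitely many candidate directions $v$, and a further unattacked row of $C$ almost never annihilates one of them. $\blacksquare$

Let $\mathcal H_2$ denote the series $T=\sum_{k\ge0}T_kz^{-k}$ with $\|T\|_2^2=\sum_k\|T_k\|_F^2<\infty$.

**Definition 5.** Let $J\subseteq\{1,\dots,q\}$ index a nonempty set of zeros that is closed under conjugation. Define $\gamma_J$ as the minimum of $\|T\|_2^2$ over the $m\times m$ series $T$ satisfying
$$T=S\Big(V+\sum_{j\in J}\frac{g_j\varphi_j}{z-\lambda_j}\Big)\quad\text{for some }V\in\mathcal H_2\text{ and row vectors }\varphi_j, \tag{9}$$
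$$(I+T(\lambda_j))\,\mathcal U_j=\{0\}\quad\text{for all }j\in J. \tag{10}$$
Put $\gamma(\theta)=\min_J\gamma_J$.

Here $J$ is the set of zeros that the attack excites, and $T$ is the response of $d$ to the noise $\varepsilon$. Condition (9) says that no other zero is excited. Condition (10) is the cost of an inexact model: noise shaped like $\lambda_j^t$ cannot be told from a model error, so the attacker must cancel it too.

To compute $\gamma_J$, let $B_J$ be an $r\times r$ inner Blaschke–Potapov product of degree $|J|$ with $B_J(\lambda_j)g_j=0$ for $j\in J$. Let $\Phi_J$ be the $m\times r$ rational inner factor of the stable matrix $SB_J^{-1}$ [16].

**Lemma 7.** *Let $P$ be the block matrix with $r\times r$ blocks*
$$P_{ij}=\frac{\Phi_J(\lambda_i)^*\,\Phi_J(\lambda_j)}{1-(\bar\lambda_i\lambda_j)^{-1}},\qquad i,j\in J.$$
*Then $P\succ0$ and*
$$\gamma_J=\sum_{i,j\in J}\operatorname{tr}\,(P^{-1})_{ij}>0. \tag{11}$$
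*The minimizer is real and rational, and $\gamma_J$ is continuous on each chart of a regular family.*

*Proof.* We have $B_J^{-1}\mathcal H_2^r=\mathcal H_2^r+\operatorname{span}\{g_j/(z-\lambda_j)\}$, because the right side lies in the left and both contain $\mathcal H_2^r$ with codimension $|J|$. The outer factor of $SB_J^{-1}$ has a stable inverse, since there is no marginal zero. Hence (9) means that $T=\Phi_JX$ with $X\in\mathcal H_2$.

Evaluating (9) at $\lambda_j$ shows that $\operatorname{im}\Phi_J(\lambda_j)=\mathcal U_j$, so $\Phi_J(\lambda_j)$ is injective. Condition (10) becomes $X(\lambda_j)\Phi_J(\lambda_j)=-I_r$. These linear constraints are independent, and $P$ is their Gram matrix. As $\|T\|_2=\|X\|_2$, the least-norm solution gives (11). It is rational, and it is real by uniqueness.

In the unknowns $(V,\varphi_j)$, we are minimizing a coercive quadratic form under the independent constraints $U_j^*(I+T(\lambda_j))U_j=0$, where $U_j$ is a basis of $\mathcal U_j$. These data are continuous in $\theta$, so the minimum is too. $\blacksquare$

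The next lemma provides the attack once a rough model is available. Its time origin is the end of the probing period.

**Lemma 8.** *Let $\mathcal K$ be a compact subset of a regular family, $\theta_0\in\mathcal K$ and $k,\delta>0$. There are an attack rule, started at time $0$, and a radius $\beta>0$ with the following property. Suppose $\theta\in\mathcal K$, $\operatorname{dist}(\theta,\theta_0)\le\beta$, $\|\zeta_t\|\le1$ for $t<0$, and $\|\varepsilon_t\|\le k(1+|t|)$ for all $t$. Then $\operatorname{pow}(\zeta)=\infty$ and $d_t-(T_\theta\varepsilon)_t\to0$, where $T_\theta$ is a nonrandom stable filter with $\|T_\theta\|_2^2\le\gamma(\theta)+\delta$.*

*Proof.* See Appendix D. $\blacksquare$

**Theorem 2.** *Let $\mathcal M$ be a regular family.*

1. *For every policy and almost every $\theta\in\mathcal M$, the following holds $P_\theta$-almost surely:*
$$\operatorname{pow}(\triangle x)=\infty\ \Longrightarrow\ \operatorname{pow}(d)\ge\gamma(\theta).$$
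2. *For every compact $\mathcal K\subset\mathcal M$ and $\alpha,\delta>0$, there is one policy such that, for all $\theta\in\mathcal K$,*
$$P_\theta\{\operatorname{pow}(\triangle x)=\infty,\ \operatorname{pow}(d)\le\gamma(\theta)+\delta\}\ge1-\alpha .$$

*Proof.* Part 1) is proved in Appendix C.

For part 2), choose $k$ so that a two-sided standard Gaussian sequence obeys the bound of Lemma 8 with probability at least $1-\alpha/2$. Each $\theta_0\in\mathcal K$ has a radius $\beta(\theta_0)$, and finitely many open balls of radii $\beta(\theta_0)/2$ cover $\mathcal K$.

Apply Lemma 4 with amplitude $1$, error probability $\alpha/2$, and the smallest of these half radii as accuracy. Then run the rule of a ball containing $\hat\theta$. With probability at least $1-\alpha$, Lemma 8 applies. For each of the finitely many rules, $\operatorname{pow}(T_\theta\varepsilon)=\|T_\theta\|_2^2$ almost surely by the ergodic theorem. Lemma 1 gives $\operatorname{pow}(\triangle x)=\infty$. $\blacksquare$

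**Corollary 1.** *Consider a plant of a regular family with $r=m$ and $D^a$ invertible. Then*
$$\gamma_J\ge m\Big(\prod_{j\in J}|\lambda_j|^2-1\Big),$$
*with equality if $J$ contains all unstable zeros. Thus $\gamma=m(\lambda^2-1)$ for a single unstable zero, and $\gamma=m(|\lambda|^4-1)$ for a single conjugate pair.*

*Proof.* Here $\mathcal U_j=\mathbb C^m$, so $I+T$ vanishes at each $\lambda_j$, $j\in J$, and equals $I$ at infinity. Dividing it by the scalar Blaschke product with these zeros gives
$$m+\|T\|_2^2=\|I+T\|_2^2\ge m\prod_{j\in J}|\lambda_j|^2,$$
with equality when the quotient is constant. If $J$ contains all zeros, then $zSB_J^{-1}$ has a stable inverse. So (9) admits every $T\in\mathcal H_2$ with $T(\infty)=0$, and equality is attained. $\blacksquare$

*Remark 2.* Since $d$ is predictable, the martingale law of large numbers gives $\operatorname{pow}(H_\theta^{-1}z')=m+\operatorname{pow}(d)$. Hence $\gamma$ is the unavoidable rise in the upper limit of the averaged $\chi^2$ statistic.

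The defender needs no exact model to see this rise. Suppose its whitening filter satisfies $\|\hat H^{-1}H_\theta-I\|_1\le\beta<1$. The measured power is then at most $(1+\beta)^2m$ without an attack. Under part 1) of Theorem 2, it is at least $(1-\beta)^2(m+\gamma)$ whenever $\operatorname{pow}(\triangle x)=\infty$.

## VI. Examples

*1) The double integrator of [1].* Take $A=\begin{bmatrix}1&0\\ a&\lambda\end{bmatrix}$ and $C=I$, with only the second sensor attacked. By (5), the only zero is $\lambda$, so a known plant is vulnerable for all $\lambda\ge1$.

If $\lambda=1$, the system stays vulnerable when $a$, $B$ and the noise covariances are unknown. If $\lambda$ has a density on an interval to the right of $1$, however short, then every policy fails almost surely.

*2) Two unstable zeros.* Take $m=r=1$, an actuator attack with $CB^a\ne0$, and two real unstable zeros. For $J=\{1\}$ we have $\Phi_J=z^{-1}(z-\lambda_2)/(\lambda_2z-1)$. Therefore
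$$\gamma_{\{1\}}=(\lambda_1^2-1)\Big(\frac{\lambda_1\lambda_2-1}{\lambda_1-\lambda_2}\Big)^2,\qquad \gamma_{\{1,2\}}=\lambda_1^2\lambda_2^2-1 .$$

| $(\lambda_1,\lambda_2)$ | $\gamma_{\{1\}}$ | $\gamma_{\{2\}}$ | $\gamma_{\{1,2\}}$ |
|---|---|---|---|
| $(1.1,\ 3)$ | **0.308** | 11.723 | 9.890 |
| $(1.1,\ 1.2)$ | 2.150 | 4.506 | **0.742** |

In the first plant, the best attack excites only the slow zero. In the second, keeping one zero at rest costs more than learning both.

## VII. Conclusion

For linear Gaussian loops and diffuse prior knowledge, vulnerability is decided by zeros on the unit circle. In regular families, destabilization through an unstable zero has the exact positive cost $\gamma$, which no finite improvement of the prior reduces.

The results concern the infinite horizon, so a very accurate model may still permit large finite damage before detection. We have not treated non-Gaussian noise, attackers with private sensors, or the exact cost for nonregular families.

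## Appendix A: Proofs of Lemmas 2–4

*Lemma 2.* Stable transfer functions form a principal ideal domain [16]. Since $S_\theta$ has full column rank on the unit circle, the last invariant factor in its Smith form is a unit times $z^{-i}\chi$. This gives $X$.

Define $R=(S_\theta^*S_\theta)^{-1}S_\theta^*$ on the unit circle. It is rational without poles there, and $RS_\theta=I$. The signal $\chi\zeta=z^iXd$ grows at most polynomially, so
$$\chi Rd=RS_\theta(\chi\zeta)=\chi\zeta .$$
Thus $\eta=\zeta-Rd$ satisfies $\chi\eta=0$. The signal $S_\theta\eta=d-S_\theta Rd$ is annihilated by $\chi$ and grows at most polynomially, so it vanishes.

Finally, $R$ preserves boundedness and finite power. The last claim follows from Lemma 1. $\blacksquare$

*Lemma 3.* By (3) and (6),
$$d^\circ-d-D=(S_{\theta^\circ}-S_\theta)Rd,\qquad (\varepsilon^\circ+d^\circ)-(\varepsilon+d)=(H_{\theta^\circ}^{-1}H_\theta-I)(\varepsilon+d).$$
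Both filters in parentheses are causal, with $\|\cdot\|_1=O(h)$. Their inputs are $O(k\max(t,1))$ up to time $t$. This proves (7). Substituting (7) into (4), and using the smoothness of $\log\det\Sigma_\theta$, gives (8). $\blacksquare$

*Lemma 4.* The stationary autocovariances of $H_\theta\varepsilon$ determine $H_\theta$, by uniqueness of the canonical spectral factor. The impulse response of $H_\theta S_\theta$ then determines $S_\theta$. The pairs in $\mathcal K^2$ at distance at least $\beta$ form a compact set. Hence finitely many of these coefficients separate all such pairs by a fixed margin.

Pause until earlier inputs have decayed. Estimate the autocovariances over a long silent period. Estimate the impulse response by averaging the responses to many widely spaced pulses of height $a$. All impulse responses decay exponentially, uniformly on $\mathcal K$, so the mean-square errors can be made uniformly small. Take $\hat\theta$ to be the best match in a sufficiently fine finite subset of $\mathcal K$. $\blacksquare$

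## Appendix B: Proof of Lemma 5

Call $\theta$ *beaten* if it has no marginal zero and $P_\theta(\text{success})>0$. We show that one policy cannot beat two very similar plants whose zeros are not much closer than the plants themselves.

**Step 1) Countably many classes.** By Lemma 2, each beaten $\theta$ has an unstable zero $\lambda(\theta)$ and an integer $k$ such that
$$E_\theta=\{\|d_t\|\le k\text{ and }\|\varepsilon_t\|\le kt\text{ for all }t\ge1,\ \ \|g\|\ge1/k\}$$
has positive probability. Here $g$ is the leading coefficient of the polynomial $\eta_{\lambda(\theta)}$. Enlarge $k$ until the following also hold:

(a) $\|\theta\|\le k$ and $\ell_\theta\le k$.

(b) $\|S_\theta(\lambda)f\|\ge|\lambda-\lambda(\theta)|^k\|f\|$ for all $f$, whenever $|\lambda-\lambda(\theta)|\le1/k$.

(c) For every $D:\mathbb Z\to\mathbb R^m$ with $\chi D=0$, the quantity $|D|_t=(\sum_{s\le t}\|D_s\|^2)^{1/2}$ satisfies, for $t\ge0$,
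$$|D|_{t+1}\le k|D|_t,\qquad |D|_t\le k\max_{s\le t}\|D_s\|,\qquad |D|_t\ge k^{-1}(1+1/k)^t\|D\|_{\rm c}.$$
Here $\|D\|_{\rm c}$ is the largest norm of a coefficient of the exponential polynomial $D$.

Property (b) follows from $XS_\theta=z^{-i}\chi I$. Property (c) holds because the solutions form a finite-dimensional space on which the shift has all its eigenvalues outside the unit circle.

Put
$$k_1=k^2(2k+2)+1,\qquad k_2=k_1^2/2+2k_1+1,\qquad \alpha=e^{-k_2}/5 .$$
Fix a countable algebra that generates $\mathcal F_\infty$ and is contained in $\bigcup_t\mathcal F_t$. Approximating $E_\theta$, we find a member $\mathcal A$ with $P_\theta(\mathcal A)>0$ and $P_\theta(E_\theta\mid\mathcal A)\ge1-\alpha$. Say $\mathcal A\in\mathcal F_{N_0}$.

Classify the beaten plants by $k$, by $\mathcal A$, by $\lfloor\log_2P_\theta(\mathcal A)\rfloor$, and by the grid square of side $1/(2k)$ containing $\lambda(\theta)$. There are countably many classes. We claim that in each class the numbers $\lambda(\theta)$ form a set of upper box dimension zero. The union of the closures of these sets is then the required $Z_\pi$.

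**Step 2) Two close plants.** Suppose the claim fails for a class. Then there is $\sigma>0$ such that, along a sequence $\rho\to0$, the class contains at least $\rho^{-\sigma}$ plants with $\rho$-separated zeros $\lambda(\theta)$. By (a) and the pigeonhole principle, two of them satisfy
$$h=\|\theta^\circ-\theta\|=O(\rho^{\sigma/\dim\Theta}).$$
All estimates below are uniform on $E_\theta$ as $\rho\to0$.

On $E_\theta$, the signal $D=S_{\theta^\circ}\eta$ satisfies $\chi D=0$. One of its coefficients is $S_{\theta^\circ}(\lambda(\theta))g$, which has norm at least $\rho^k/k$ by (b) for $\theta^\circ$. Let $t^*$ be the first $t\ge0$ with $|D|_t\ge k(2k+2)$. By (c), $t^*\le N$ for a deterministic $N=O(\log(1/\rho))$. In particular, $hN^3\to0$.

By (7) for $t\le0$ and by (c), $|D|_{N_0}=o(1)$. Hence $t^*>N_0$ and $|D|_{t^*}\le k_1-1$. Also $\|D_s\|\ge2k+2$ for some $s\le t^*$.

Define the stopping time $\tau=\inf\{t:\|d^\circ_t\|>k+1\}$. For small $\rho$, (7) and (8) give, on $E_\theta$,
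$$N_0<\tau\le t^*,\qquad \sum_{s\le\tau}\|d^\circ_s-d_s\|^2\le k_1^2,$$
$$\log\frac{p^\circ_\tau}{p_\tau}\ge\sum_{N_0<s\le\tau}(d^\circ_s-d_s)^\top\varepsilon_s-\frac{k_1^2}2-1 .$$

**Step 3) Change of measure.** The partial sums in the last line have predictable coefficients. Stop them just before the sum of the squared coefficients exceeds $k_1^2$. The result is a $P_\theta$-martingale with conditional variance at most $k_1^2$ given $\mathcal F_{N_0}$. By Doob's inequality, it falls below $-2k_1$ with probability at most $1/4$ given $\mathcal A$. Thus the event
$$\mathcal B=\mathcal A\cap\{N_0<\tau\le N,\ p^\circ_\tau/p_\tau\ge e^{-k_2}\}\in\mathcal F_{\tau\wedge N}$$
has $P_\theta(\mathcal B)\ge(3/4-\alpha)P_\theta(\mathcal A)\ge P_\theta(\mathcal A)/2$. Since the two plants are in the same class,
$$P_{\theta^\circ}(\mathcal B)\ge e^{-k_2}P_\theta(\mathcal B)\ge\tfrac14e^{-k_2}P_{\theta^\circ}(\mathcal A)>\alpha P_{\theta^\circ}(\mathcal A).$$
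But $\mathcal B\subseteq\mathcal A\setminus E_{\theta^\circ}$, which contradicts the choice of $\mathcal A$. $\blacksquare$

## Appendix C: Proof of Part 1) of Theorem 2

It suffices to work in an open coordinate box $O$ with compact closure in a chart of Definition 4. On $O$ we have $|\lambda_j|\ge\rho>1$. Let $Q$ be the joint law of $(\theta,\omega,z')$ when $\theta$ is uniform on $O$. Suppose that, with positive $Q$-probability, $\operatorname{pow}(\triangle x)=\infty$ and $\operatorname{pow}(d)<\gamma(\theta)$.

**Step 1) A stationary limit.** On this event, Lemma 2 and the simplicity of the zeros give
$$\eta_t=\sum_jc_j\lambda_j^tg_j,\qquad c=(c_j)\ne0 .$$
Fix a set $J$ that equals $\{j:c_j\ne0\}$ with positive probability. Put $\chi_J=\prod_{j\in J}(1-\lambda_jz^{-1})$ and $\nu=\chi_J\zeta$. Then $\nu_t$ is determined by $\theta$ and $\mathcal F_t$, and $\chi_Jd=S\nu$. Where the excited set is $J$, the signal $\nu=\chi_JRd$ has finite power.

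Hence there are $\delta>0$ and an event $E$ with $Q(E)>0$ on which the excited set is $J$ and, for all $N$ beyond a fixed time,
$$\frac1N\sum_{t\le N}\|d_t\|^2\le\gamma_J(\theta)-\delta,\qquad \frac1N\sum_{t\le N}\|\nu_t\|^2\le\frac1\delta .$$

Under $Q(\cdot\mid E)$, shift $(\varepsilon,d,\nu)$ by an independent time uniform on $\{1,\dots,N\}$. Each coordinate has bounded second moment. So the joint laws with $(\theta,c)$ are tight, and a subsequence converges weakly to the law of some $(\theta,c,\tilde\varepsilon,\tilde d,\tilde\nu)$.

The limit is stationary given $(\theta,c)$. It satisfies $\chi_J\tilde d=S\tilde\nu$, since the convolution tails are uniformly small in mean square. By Fatou's lemma, $\tilde\nu_0$ is square integrable and
$$\mathbb E\|\tilde d_0\|^2\le\mathbb E\gamma_J(\theta)-\delta. \tag{12}$$

We use the following approximation twice. For bounded continuous $\psi\ge0$, the variable $W=1_E\,\psi(\theta,c)$ is an $L^1(Q)$ limit of bounded continuous functions $W_0\ge0$ of $\theta$, $\omega$ and finitely many residues.

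For large $t$, the vector $\varepsilon_t$ is independent of $W_0$ and the earlier signals jointly. It follows that each $\tilde\varepsilon_t$ is standard Gaussian and independent of $(\theta,c)$ and $(\tilde\varepsilon_s,\tilde d_s,\tilde\nu_s)_{s<t}$.

**Step 2) Condition (9).** Write $\mathbb E_*$ for expectation given $(\theta,c)$, and define
$$T_k=\mathbb E_*[\tilde d_0\tilde\varepsilon_{-k}^\top],\qquad \tilde V_k=\mathbb E_*[\tilde\nu_0\tilde\varepsilon_{-k}^\top].$$
Both vanish for $k<0$. By Bessel's inequality, $T,\tilde V\in\mathcal H_2$ and
$$\|T\|_2^2\le\mathbb E_*\|\tilde d_0\|^2. \tag{13}$$
Stationarity gives $\chi_JT=S\tilde V$. Hence the columns of $\tilde V(\lambda_j)$ are multiples of $g_j$ for $j\in J$. Separating the poles of $\tilde V/\chi_J$ gives (9).

**Step 3) Moving one zero.** Fix $j\in J$ and a pair $(a,b)\in\mathbb C\times\mathbb C^r$, where $b$ vanishes in the normalized entry of $g_j$. Take the pair real if $\lambda_j$ is real. Let $\phi_t$ replace the coordinates $(\lambda_j,g_j)$ by
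$$(\lambda_j,g_j)-\lambda_j^{-t}(a,b)$$
and leave all other coordinates fixed. Its $C^1$ distance from the identity is $O(t\rho^{-t})$. So it is injective on $O$ for large $t$, and its Jacobian determinant $\mathcal J_t$ tends to $1$.

Take $\theta^\circ=\phi_t(\theta)$. Then $S_{\theta^\circ}$ annihilates every mode of $\eta$ except mode $j$ and its conjugate. Expanding the zero equation of $\theta^\circ$ gives
$$S_{\theta^\circ}(\lambda_j)g_j=\lambda_j^{-t}\big(u+O(\rho^{-t})\big),\qquad u=a\dot S(\lambda_j)g_j+S(\lambda_j)b .$$
Let $\sigma_k=c_j\lambda_j^{-k}u$, plus its conjugate if $\lambda_j$ is not real. Then $D_{t-k}=\sigma_k+O(\rho^{-t-k})$ for $k\ge0$. Lemma 3 with $h=O(\rho^{-t})$ gives, almost surely on $E$,
$$d_t^\circ=d_t+\sigma_0+o(1),\qquad \frac{p_t^\circ}{p_t}=e^{o(1)}\Lambda_t,\qquad \Lambda_t=\exp\sum_{k\ge0}\Big(\sigma_k^\top\varepsilon_{t-k}-\frac12\|\sigma_k\|^2\Big).$$

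**Step 4) Condition (10).** Let $f\ge0$ be bounded and Lipschitz, and let $\ell>0$. In $\mathbb E_Q[W_0f(d_t)]$, change the parameter variable by $\phi_t$ while keeping the data fixed. Discarding nonnegative contributions gives
$$\mathbb E_Q[W_0f(d_t)]\ge\mathbb E_Q\Big[1_E\,1_{\{\theta^\circ\in O\}}\,W_0(\theta^\circ,\cdot)\,f(d^\circ_t)\min\Big(\ell,\mathcal J_t\frac{p_t^\circ}{p_t}\Big)\Big].$$
Use Step 3 and bounded convergence, and then let $W_0\to W$. The last approximation is uniform in $t$, so
$$\mathbb E_Q[Wf(d_t)]\ge\mathbb E_Q[Wf(d_t+\sigma_0)\min(\ell,\Lambda_t)]-o(1).$$

Average over $t\le N$ and pass to the weak limit. This is allowed because the tail of the series in $\Lambda_t$ is uniformly small in probability. Letting $\ell\to\infty$, and recalling that $\psi$ is arbitrary, we get
$$\mathbb E_*f(\tilde d_0)\ge\mathbb E_*[f(\tilde d_0+\sigma_0)\tilde\Lambda],\qquad \tilde\Lambda=\exp\sum_{k\ge0}\Big(\sigma_k^\top\tilde\varepsilon_{-k}-\frac12\|\sigma_k\|^2\Big).$$

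Since $\mathbb E_*\tilde\Lambda=1$, applying this also to $\sup f-f$ forces equality. A countable family of such $f$ determines laws. So the conditional law of $\tilde d_0+\sigma_0$, weighted by $\tilde\Lambda$, equals that of $\tilde d_0$. Comparing means gives
$$\mathbb E_*[\tilde d_0(\tilde\Lambda-1)]=-\sigma_0 .$$

Replace $(a,b)$ by $(a,b)/i$ for integers $i\to\infty$. Then $i(\tilde\Lambda-1)\to\sum_k\sigma_k^\top\tilde\varepsilon_{-k}$ in conditional mean square, and therefore
$$\sigma_0+\sum_{k\ge0}T_k\sigma_k=0,\qquad\text{that is,}\qquad \operatorname{Re}\big[c_j(I+T(\lambda_j))u\big]=0 .$$
Let $(a,b)$ run through a basis over $\mathbb R$ of the admissible pairs. Since $c_j\ne0$, and $c_j$ is real when $\lambda_j$ is, we obtain (10).

Thus $T$ is almost surely feasible in Definition 5. By (13), $\mathbb E\|\tilde d_0\|^2\ge\mathbb E\gamma_J(\theta)$, which contradicts (12). $\blacksquare$

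## Appendix D: Proof of Lemma 8

Let $J$ and $T$ attain $\gamma(\theta_0)$. All indices $j$ below range over $J$. Let $\mathcal V_j$ be the $r$-dimensional complex space of pairs $(a,b)$ with $b$ vanishing in the normalized entry of $g_j$. On $\mathbb C^r\times\prod_j\mathcal V_j$, define
$$\mathbf S_\theta(z)\big(\nu,(a_j,b_j)_j\big)=S_\theta(z)\Big[\nu+\sum_j\Big(\frac{a_jg_j}{z-\lambda_j}+b_j\Big)\Big],\qquad \mathbf D_\theta(z)=\operatorname{diag}\big(I,((1-\lambda_jz^{-1})I)_j\big).$$
Both filters are stable, and $\mathbf S_\theta(\infty)=0$.

Suppose $\operatorname{dist}(\theta,\theta_0)\to0$ within $\mathcal K$. Every limit point of $\theta$ has the same $S$ as $\theta_0$, so the zeros and directions converge to those of $\theta_0$. Hence $\gamma(\theta)\to\gamma(\theta_0)$, and $\mathbf S_\theta,\mathbf D_\theta$ converge in $\|\cdot\|_1$.

**Step 1) A linear filter designed for $\theta_0$.** In this step, all quantities refer to $\theta_0$. Let $I_j$ be the inclusion of the block $\mathcal V_j$. Then $U_j=\mathbf S(\lambda_j)I_j$ maps $\mathcal V_j$ bijectively onto $\mathcal U_j$. We construct a stable $Y$ with
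$$\mathbf SY=T,\qquad Y(\lambda_j)U_j=-I_j. \tag{14}$$

By (9) and rationality, $T=\mathbf SY_0$ for a stable $Y_0$. The map
$$Z(z)(a_j,b_j)_j=\Big(-\sum_j(z^{-1}a_jg_j+b_j),\ \big((1-\lambda_jz^{-1})a_j,\,b_j\big)_j\Big)$$
satisfies $\mathbf SZ=0$ and is injective at each $\lambda_j$. Counting dimensions, $\operatorname{im}Z(\lambda_j)=\ker\mathbf S(\lambda_j)$.

By (10), $Y_0(\lambda_j)U_j+I_j$ takes values in this kernel. As $U_j$ is injective, it equals $Z(\lambda_j)X_jU_j$ for some $X_j$. Choose a polynomial $X$ in $z^{-1}$ with $X(\lambda_j)=X_j$. Then $Y=Y_0-ZX$ satisfies (14).

Conjugating coefficients and exchanging the blocks of conjugate zeros preserves (14). We average $Y$ with its image under this symmetry, which makes the attack below real. By (14), the filter
$$M=(I+Y\mathbf S)\mathbf D^{-1}$$
is stable, and $M(\infty)=I$.

**Step 2) The attack.** Fix a time $t_1$, to be chosen later. Let $\hat z_t=(H_{\theta_0}^{-1}z')_t$ for $t\ge t_1$, and $\hat z_t=0$ before $t_1$. The attacker computes $\boldsymbol\kappa_t=(\nu_t,(\kappa_{j,t})_j)$ from the causal recursion $M\boldsymbol\kappa=Y\hat z$. Starting from $\xi_{j,0}=1$ and from the zeros and directions of $\theta_0$, it sets
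$$(\hat\lambda_{j,t},\hat g_{j,t})=(\hat\lambda_{j,t-1},\hat g_{j,t-1})+\frac{\kappa_{j,t}}{\xi_{j,t}},\qquad \zeta_t=\nu_t+\sum_j\hat g_{j,t}\xi_{j,t},\qquad \xi_{j,t+1}=\hat\lambda_{j,t}\xi_{j,t}.$$
It stops if some $\xi_{j,t}$ vanishes.

**Step 3) Error equations.** From now on, $\lambda_j,g_j$ belong to the true plant $\theta$. Define the magnified errors
$$s_{j,t}=(a_{j,t},b_{j,t})=(\hat\lambda_{j,t}-\lambda_j,\ \hat g_{j,t}-g_j)\,\xi_{j,t},\qquad \mathbf s_t=(\nu_t,(s_{j,t})_j).$$
Then
$$\xi_{j,t+1}=\lambda_j\xi_{j,t}+a_{j,t},\qquad \zeta_t=\nu_t+\sum_j(g_j\xi_{j,t}+b_{j,t}). \tag{15}$$
Hence $d=\mathbf S_\theta\mathbf s+f$. The term $f$ consists of the response to the earlier probing and the impulse responses of $zS_\theta g_j/(z-\lambda_j)$. It is uniformly bounded and tends to zero.

For $t\ge1$ we also have $s_{j,t}=\hat\lambda_{j,t-1}s_{j,t-1}+\kappa_{j,t}$. So $\mathbf D_\theta\mathbf s=\boldsymbol\kappa+\mathbf e$, where $\mathbf e$ has zero first block, $e_{j,0}$ is the initial parameter error, and
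$$e_{j,t+1}=a_{j,t}s_{j,t}/\xi_{j,t}.$$

Put $\Omega=H_{\theta_0}^{-1}H_\theta$ and write $\hat z=\Omega\mathbf S_\theta\mathbf s+\mathbf n$. Thus $\mathbf n_t=(\Omega(\varepsilon+f))_t$ for $t\ge t_1$, and $\mathbf n_t=-(\Omega\mathbf S_\theta\mathbf s)_t$ for $t<t_1$. Combining these equations gives
$$\Psi\mathbf s=Y\mathbf n+M\mathbf e,\qquad \Psi=M\mathbf D_\theta-Y\Omega\mathbf S_\theta. \tag{16}$$
At $\theta_0$ we have $\Psi=I$. For small $\beta$, the Neumann series gives a causal inverse with $\|\Psi^{-1}\|_1\le2$.

**Step 4) The nonlinear term vanishes.** Fix $1<\rho<\rho_1$ such that $|\lambda_j|\ge\rho_1$ for all small $\beta$. Before $t_1$ we have $\boldsymbol\kappa_t=0$, so $|\xi_{j,t_1}|\ge\rho^{t_1}$. For any given $t_1$, a small enough $\beta$ ensures $\|\mathbf n_t\|\le1$ for $t<t_1$ and $\|\mathbf e_t\|\le1$ for $t\le t_1$.

By (16) and the bound on $\varepsilon$, there is then a constant $\ell$, independent of $t_1$ and $\theta$, such that $\|\mathbf s_t\|\le\ell(1+t)$ whenever $\|\mathbf e_i\|\le1$ for all $i\le t$. If also $|\xi_{j,t}|\ge\rho^t$ for all $j$, then
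$$|\hat\lambda_{j,t}-\lambda_j|\le\ell(1+t)\rho^{-t},\qquad \|\mathbf e_{t+1}\|\le\ell^2(1+t)^2\rho^{-t}.$$

Choose $t_1$ so that, for all $t\ge t_1$, these two bounds are at most $\rho_1-\rho$ and $1$ respectively. Then choose $\beta$. By induction, $|\xi_{j,t}|\ge\rho^t$ and $\|\mathbf e_t\|\le1$ for all $t\ge t_1$. Consequently $\mathbf s_t=O(t)$ and $\mathbf e_t\to0$.

By (15), $\xi_{j,t}=c_j\lambda_j^t+O(t)$, and $c_j\ne0$ because $|\xi_{j,t}|\ge\rho^t$. So $\zeta_t=\sum_jc_j\lambda_j^tg_j+O(t)$ has infinite power.

Finally, (16) gives $d_t-(T_\theta\varepsilon)_t\to0$ with $T_\theta=\mathbf S_\theta\Psi^{-1}Y\Omega$. As $\beta\to0$, this filter tends to $\mathbf S_{\theta_0}Y=T$ in $\|\cdot\|_1$. Reducing $\beta$ once more gives $\|T_\theta\|_2^2\le\gamma(\theta)+\delta$. $\blacksquare$
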